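# Regret Ratio Minimization for Unconstrained Submodular Objectives with Polylogarithmically Many Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret ratio minimization asks for a few solutions that contain a good one for every weighted sum of $d$ submodular objectives. The known guarantees equal $1-\alpha$, the loss of a single-objective algorithm, plus a term that decays polynomially in the number $k$ of solutions. We ask whether an efficient algorithm must pay both losses in full, and answer this for unconstrained non-negative submodular objectives, where $\alpha=1/2$. For every fixed $d\ge 2$, we prove that $\Theta(\log^{d-1}(1/\epsilon))$ solutions are necessary and sufficient to reach regret ratio $1/2+\epsilon$ in polynomial time with value oracles. The best previous bound was $O(\epsilon^{-(d-1)/2})$. The proof rests on a correlation inequality: making the items of a random set independent lowers the expectation of a non-negative submodular function by at most the expected value of a uniformly random set.

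## Introduction

Many selection tasks involve several submodular objectives $f_1,\dots,f_d:2^V\to\mathbb R_+$ whose relative importance is not known in advance. Soma and Yoshida (2017) proposed to compute a small family $S$ of solutions, from which a user with weight vector $w\in\mathbb R^d_+$ picks the best one for $f^w=\sum_i w_if_i$. The quality of $S$ is its regret ratio

$$\mathrm{rr}(S)=\sup_{w:\ \mathrm{OPT}(w)>0}\left(1-\frac{\max_{X\in S}f^w(X)}{\mathrm{OPT}(w)}\right),\tag{1}$$

where $\mathrm{OPT}(w)$ is the maximum of $f^w$ over all feasible solutions.

Existing algorithms apply an $\alpha$-approximation algorithm to selected weighted sums. With $k$ solutions and fixed $d$, they give the following guarantees.

| Algorithm | Regret ratio |
|---|---|
| POLYTOPE (Soma and Yoshida 2017), $d=2$ | $1-\alpha+O(1/k)$ |
| RRMS (Feng and Qian 2021) | $1-\alpha+O(k^{-1/(d-1)})$ |
| HS-RRM (Wang, Zheng, and Meng 2023) | $1-\alpha+O(k^{-2/(d-1)})$ |

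The general constructions of convex approximation sets and portfolios also have size bounds polynomial in the inverse accuracy (Diakonikolas and Yannakakis 2008; Helfrich, Ruzika, and Thielen 2023; Gupta, Moondra, and Singh 2025).

Each term in the last row looks unavoidable. For unconstrained maximization, double greedy achieves $\alpha=1/2$ (Buchbinder et al. 2015), and any better ratio needs exponentially many queries (Feige, Mirrokni, and Vondrák 2011). The rate $k^{-2/(d-1)}$ is the optimal one for approximating a convex body by a polytope with $k$ vertices (Dudley 1974). However, the two terms come from different instances. Feng and Qian (2021) remark that the limit $1-\alpha$ is reached by solving every weighted sum. How many solutions does an efficient algorithm really need to come within $\epsilon$ of this limit?

In this paper, we settle the question for unconstrained, possibly non-monotone objectives. We give an algorithm, RRMR, that reaches regret ratio $1/2+\epsilon$ with $(O(\log(d/\epsilon)))^{d-1}$ solutions (Theorem 1), and we prove a matching lower bound for fixed $d$ (Theorem 3). Thus the best regret ratio attainable in polynomial time with $k$ solutions is

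$$\frac12+\exp\left(-\Theta\big(k^{1/(d-1)}\big)\right).$$

The reason is that the barrier $1/2$ arises only when a uniformly random set already attains it. We show that, up to an arbitrarily small error, one can find a solution of value $\mathrm{OPT}$ minus the expected value of a uniformly random set (Corollary 1). This follows from an additive bound on the correlation gap (Theorem 2), which we have not found in the literature. The bounds we know for non-monotone functions are multiplicative (Rubinstein and Singla 2017; Chekuri and Livanos 2021).

Several ingredients are borrowed. Lemma 1 is the hybrid argument behind double greedy, which Roughgarden and Wang (2018) combined with online learning. One of our rounding points is the one Trevisan (1998) used for directed cuts. The gradient step is that of Zinkevich (2003), geometric grids of weights are standard for convex approximation sets, and the lower bound uses the symmetry gap method (Vondrák 2013).

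## Preliminaries

Let $V$ be a set of $n$ items. A function $f:2^V\to\mathbb R$ is submodular if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. Functions are given by value oracles, and running time counts queries and arithmetic operations.

**Definition 1** (Unconstrained Regret Ratio Minimization). *Given submodular $f_1,\dots,f_d:2^V\to\mathbb R_+$ and an integer $k$, find $S\subseteq 2^V$ with $|S|\le k$ minimizing Eq. (1), where $\mathrm{OPT}(w)=\max_{X\subseteq V}f^w(X)$.*

For $z\in[0,1]^V$, let $R(z)$ contain each item $j$ independently with probability $z_j$. The multilinear extension of $f$ is $F(z)=\mathbb E f(R(z))$. The derivative $\partial_jF$ does not depend on $z_j$, and submodularity gives $\partial_j\partial_lF\le0$. We write $c=(1/2,\dots,1/2)$.

We use two known facts about a non-negative submodular $f$. First, $F(c)\ge\frac14\max f$ (Feige, Mirrokni, and Vondrák 2011). Second, deterministic double greedy finds a set of value at least $\frac13\max f$ (Buchbinder et al. 2015).

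Number the items $1,\dots,n$ in some order. Let $(z_{<j},x_{>j})$ denote a point that agrees with $z$ before $j$ and with $x$ after $j$. Define

$$a_j(z)=\partial_jF(z_{<j},\mathbf 0_{>j}),\qquad b_j(z)=-\partial_jF(z_{<j},\mathbf 1_{>j}).$$

By submodularity, $-b_j(z)\le\partial_jF(z_{<j},x_{>j})\le a_j(z)$ for all $x\in[0,1]^V$. In particular, $a_j(z)+b_j(z)\ge0$. These numbers define an affine function of $x$,

$$\ell_z(x)=F(z)+\sum_j\big[x_j(1-z_j)a_j(z)+(1-x_j)z_jb_j(z)\big].\tag{2}$$

**Lemma 1.** *For every order, every $z\in[0,1]^V$ and every $X\subseteq V$, we have $f(X)\le\ell_z(\mathbf 1_X)$.*

*Proof.* Let $x=\mathbf 1_X$. Replacing $x_j$ by $z_j$ for $j=1,\dots,n$ in turn gives

$$f(X)-F(z)=\sum_j(x_j-z_j)\,\partial_jF(z_{<j},x_{>j}).$$

The $j$-th term is at most $(1-z_j)a_j(z)$ if $x_j=1$, and at most $z_jb_j(z)$ if $x_j=0$. □

For $q\in[0,1]^V$ and $\xi\in[-1,1]$, let $q^\xi=c+\xi(q-c)$, so that $q^0=c$ and $q^1=q$. Order the items by non-increasing $|q_j-1/2|$, breaking ties in a fixed way. The *majorants of $f$ at $q$* are the four functions $\ell_{q^\xi}$ with $\xi\in\{-\frac12,0,\frac12,1\}$, all formed with this order. Let $U_f(q)$ be the smallest of their values at $q$.

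## The RRMR Algorithm

This section presents RRMR, for Regret Ratio Minimization by Reflection. It first generates many fractional candidates $q$, then selects a few of them, and finally rounds the selected ones. For each selected $q$, it also rounds the reflected point $q^{-1/2}$, which prefers the items that $q$ avoids.

We assume that some objective is not identically zero, and replace every zero objective by a copy of it. Using deterministic double greedy, we scale the objectives so that $1/3\le\max f_i\le1$. Neither step changes the regret ratio. Afterwards,

$$\mathrm{OPT}(w)\ge\sum_iw_iF_i(c)\ge\|w\|_1/12.\tag{3}$$

Let $\delta=\epsilon/84$. Let $\Omega$ consist of the weight vectors with $\|w\|_1=1$ whose entries are multiples of $1/\lceil d/\delta\rceil$. Every weight vector with $\|w\|_1=1$ is within $\ell_1$-distance $\delta$ of $\Omega$.

To round a point $z$, we draw samples of $R(z)$ and let $\hat F(z)\in[0,1]^d$ be the average of their objective vectors. By Carathéodory's theorem, we can keep a family $S(z)$ of at most $d+1$ samples whose objective vectors have $\hat F(z)$ in their convex hull. Hence

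$$\max_{X\in S(z)}f^w(X)\ge w\cdot\hat F(z)\quad\text{for all }w.\tag{4}$$

Let $r=\hat F(c)$. For a candidate $q$, define four vectors in $\mathbb R^d$:

$$y_q=\frac{\hat F(q^1)+\hat F(q^{1/2})}2-r,\qquad y'_q=\hat F(q^{-1/2})-r,$$

$$v_q=\min\left\{\frac{2y_q}3,\ \frac{18y_q+y'_q}{26}\right\},\qquad \sigma_q=y_q-\frac32v_q,$$

where the minimum is taken entrywise. We will show that matching the targets $r+v_q$ suffices for regret ratio close to $1/2$. The definitions immediately give

$$\sigma_q\ge0,\qquad y_q=\tfrac32v_q+\sigma_q,\qquad y'_q\ge-v_q-18\sigma_q.\tag{5}$$

Thus, starting from $r$, we can move beyond $v_q$ with a surplus $\sigma_q$. We can also move in the opposite direction, at a cost proportional to the same surplus.

**Algorithm 1** RRMR Algorithm

**Input:** submodular $f_1,\dots,f_d:2^V\to\mathbb R_+$, scaled as above; $\epsilon\in(0,1/2)$
**Output:** a family of solutions
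**Process:**

1. Let $P=\emptyset$.
2. For each $w\in\Omega$, set $q=c$ and repeat the following $T=\lceil n^2/\delta^2\rceil$ times:
   - Add $q$ to $P$.
   - For each $i$, estimate the four majorants of $f_i$ at $q$ by sampling. Let $\hat\ell_i$ be the estimate with the smallest value at $q$.
   - Replace $q$ by the projection of $q+\frac{\delta}{4n}\sum_iw_i\nabla\hat\ell_i$ onto $[0,1]^V$.
3. Compute $r$, and compute $v_q$ and $\sigma_q$ for all $q\in P$.
4. Apply Algorithm 2 to obtain $N\subseteq P$.
5. Return $S=S(c)\cup\bigcup_{q\in N}\big(S(q^1)\cup S(q^{1/2})\cup S(q^{-1/2})\big)$.

The selection step uses the convex function

$$h(w)=\max\Big\{\delta\|w\|_1,\ \max_{q\in P}w\cdot v_q\Big\}.$$

Let $L=\lceil\log_2(2d/\delta)\rceil$. Each $j\in\{-L,\dots,L-1\}^{d-1}$ defines a box of weight vectors and an enlarged box,

$$B_j=\prod_{i<d}[2^{j_i},2^{j_i+1}]\times\{1\},\qquad B_j^*=\prod_{i<d}[2^{j_i-1},2^{j_i+2}]\times\{1\}.$$

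Let $h_j^-=\min_{B_j}h$ and $h_j^+=\max_{B^*_j}h$. Let $u_j$ be the lowest corner of $B_j$, so that $u_j\le w\le2u_j$ for all $w\in B_j$.

**Algorithm 2** Candidate Selection Procedure

**Output:** a subset $N\subseteq P$
**Process:** Start with $N=\emptyset$, and do the following for each box $B_j$.

1. Let $P_j=\{q\in P: w\cdot v_q\ge0\text{ for some }w\in B_j\}$.
2. If some $q\in P_j$ has $u_j\cdot\sigma_q\ge4h_j^+$, add one such $q$ to $N$ and go to the next box.
3. Otherwise, split $P_j$ into the classes $\{q\in P_j: t\le u_j\cdot\sigma_q+h_j^-<2t\}$ for $t=h_j^-,2h_j^-,4h_j^-,\dots$
4. For each non-empty class, let $Z$ be the convex hull of its vectors $\pm v_q$. Add to $N$ a maximal subset of the class in which any two distinct members $p,q$ satisfy $v_p-v_q\notin Z/500$.

## Theoretical Analysis

Our main result is the following guarantee.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $\epsilon\in(0,1/2)$, RRMR returns a family $S$ with $|S|\le(C\log(d/\epsilon))^{d-1}$. With probability at least $0.99$,*

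$$\mathrm{rr}(S)\le1/2+\epsilon.$$

*The running time is polynomial in $n$ and $(d/\epsilon)^d$.*

For $d=2$, the number of solutions drops from the $O(\epsilon^{-1/2})$ of HS-RRM to $O(\log(1/\epsilon))$. For $d=3$, it drops from $O(1/\epsilon)$ to $O(\log^2(1/\epsilon))$.

The proof starts from the following inequalities, which explain the definition of $v_q$.

**Theorem 2.** *Let $f:2^V\to\mathbb R$ be submodular, let $\bar f=(f(\emptyset)+f(V))/2$, and let $q\in[0,1]^V$. Then $(U_f(q)+\bar f)/2$ is at most each of*

$$\frac{F(c)+F(q)}2,\qquad\frac{F(c)+F(q^{1/2})+F(q)}3,\qquad\frac{F(q^{-1/2})+7F(c)+9F(q^{1/2})+9F(q)}{26}.$$

*In particular, every random set $X$ with $\Pr[j\in X]=q_j$ for all $j$ satisfies*

$$\mathbb Ef(X)\le F(q)+F(c)-\bar f.\tag{6}$$

Eq. (6) is an equality when $f$ is the cut function of one edge and $X$ is a uniformly random endpoint.

To prove Theorem 2, put $s=q-c$ and number the items so that $1/2\ge|s_1|\ge\dots\ge|s_n|$. Define

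$$D(\xi)=\sum_js_j\big(a_j(q^\xi)-b_j(q^\xi)\big),\qquad Q(\xi)=\sum_js_j^2\big(a_j(q^\xi)+b_j(q^\xi)\big)\ge0.$$

Lemma 2 shows that $Q$ controls how both quantities vary with $\xi$. This is where the order of the items matters.

**Lemma 2.** *For $\xi\in[-1,1]$, we have $|D(\xi)-D(0)|\le2|\xi|Q(\xi)$ and $|Q(\xi)-Q(0)|\le|\xi|Q(\xi)$.*

*Proof.* Let $z=q^\xi$. For $j<l$, let $G^0_{jl}\ge0$ be the value of $-\partial_j\partial_lF$ at a point that equals $z$ before $j$, equals $1/2$ strictly between $j$ and $l$, and equals $0$ after $l$. Define $G^1_{jl}\ge0$ in the same way, with $1$ after $l$.

Changing the coordinates $1,\dots,l-1$ from $1/2$ to their values in $z$, in increasing order, gives

$$a_l(z)-a_l(c)=-\xi\sum_{j<l}s_jG^0_{jl},\qquad b_l(z)-b_l(c)=\xi\sum_{j<l}s_jG^1_{jl}.\tag{7}$$

Changing the coordinates $j+1,\dots,n$ to $1/2$ in increasing order, starting either from all zeros or from all ones, gives

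$$\partial_jF(z_{<j},c_{>j})=a_j(z)-\frac12\sum_{l>j}G^0_{jl}=-b_j(z)+\frac12\sum_{l>j}G^1_{jl}.$$

Hence $\sum_{l>j}(G^0_{jl}+G^1_{jl})=2(a_j(z)+b_j(z))$. Multiplying by $s_j^2$ and summing over $j$, we get

$$\sum_{j,l:\,j<l}s_j^2\,(G^0_{jl}+G^1_{jl})=2Q(\xi).\tag{8}$$

By Eq. (7),

$$D(\xi)-D(0)=-\xi\sum_{j,l:\,j<l}s_js_l\,(G^0_{jl}+G^1_{jl}),$$

$$Q(\xi)-Q(0)=\xi\sum_{j,l:\,j<l}s_js_l^2\,(G^1_{jl}-G^0_{jl}).$$

For $j<l$, we have $|s_js_l|\le s_j^2$ and $|s_j|s_l^2\le s_j^2/2$. Both claims now follow from Eq. (8). □

*Proof of Theorem 2.* Let $z=q^\xi$, and abbreviate $a_j=a_j(z)$ and $b_j=b_j(z)$. Telescoping from $\mathbf 0$ and from $\mathbf 1$ gives

$$F(z)=f(\emptyset)+\sum_jz_ja_j=f(V)+\sum_j(1-z_j)b_j.$$

Averaging these two expressions yields

$$F(z)-\bar f=\frac14\sum_j(a_j+b_j)+\frac\xi2D(\xi).$$

Substituting $q_j=1/2+s_j$ and $z_j=1/2+\xi s_j$ into Eq. (2), we obtain

$$\begin{aligned}\ell_z(q)&=F(z)+\frac14\sum_j(a_j+b_j)+\frac{1-\xi}2D(\xi)-\xi Q(\xi)\\&=2F(z)-\bar f+\Big(\frac12-\xi\Big)D(\xi)-\xi Q(\xi).\end{aligned}\tag{9}$$

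Write $D=D(0)$ and $Q=Q(0)$. Lemma 2 gives

$$D(1)\ge D-2Q(1),\quad Q(\tfrac12)\ge\tfrac23Q,\quad D(-\tfrac12)\le D+Q(-\tfrac12),\quad Q(-\tfrac12)\le2Q.$$

Let $\nu=(U_f(q)+\bar f)/2$. Applying Eq. (9) with $\xi=0,1,\frac12,-\frac12$ in turn, we find

$$\begin{aligned}\nu&\le F(c)+D/4,\\ \nu&\le F(q)-D/4,\\ \nu&\le F(q^{1/2})-Q/6,\\ \nu&\le F(q^{-1/2})+D/2+3Q/2.\end{aligned}$$

Since $Q\ge 0$, the three bounds follow by adding these inequalities with multipliers $(1,1,0,0)$, $(1,1,1,0)$ and $(7,9,9,1)$, respectively.

Finally, the majorants are affine, so Lemma 1 gives $\mathbb Ef(X)\le U_f(q)$. Together with the first bound, this proves Eq. (6). □

We now return to the algorithm. Call a run *accurate* if every estimated majorant is within $\delta$ of the true one throughout $[0,1]^V$, and every computed $\hat F(z)$ is within $\delta$ of $(F_1(z),\dots,F_d(z))$ in each entry.

Each coefficient in Eq. (2) is a combination, with bounded multipliers, of $O(n)$ values of $F_i$. Each such value is the mean of a $[0,1]$-valued random variable. By Hoeffding's inequality and a union bound, polynomially many fresh samples per estimate make the run accurate with probability at least $0.99$.

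Lemma 3 shows that the candidates account for half of the optimum in every direction.

**Lemma 3.** *In an accurate run, for each $w\in\Omega$ there is $q\in P$ with $\sum_iw_iU_{f_i}(q)\ge\mathrm{OPT}(w)-3\delta$. Moreover, for all $w\in\mathbb R^d_+$,*

$$\max_{q\in P}w\cdot(r+v_q)\ge\mathrm{OPT}(w)/2-4\delta\|w\|_1.\tag{10}$$

*Proof.* Fix $w\in\Omega$, and let $x$ be the indicator vector of a maximizer of $f^w$. In round $t$, let $q^{(t)}$ be the current point and let $\lambda_t=\sum_iw_i\hat\ell_i$. The slopes of the true majorants lie in $[-1,1]$, so $\|\nabla\lambda_t\|_2^2\le4n$. With $\eta=\delta/(4n)$, non-expansiveness of the projection gives

$$\|q^{(t+1)}-x\|_2^2\le\|q^{(t)}-x\|_2^2-2\eta\big(\lambda_t(x)-\lambda_t(q^{(t)})\big)+4n\eta^2.$$

Summing over $t$ and using $\|c-x\|_2^2=n/4$, we get

$$\sum_{t=1}^T\big(\lambda_t(x)-\lambda_t(q^{(t)})\big)\le\frac n{8\eta}+2n\eta T\le\delta T.$$

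Thus some round has $\lambda_t(q^{(t)})\ge\lambda_t(x)-\delta$. By Lemma 1, $\lambda_t(x)\ge\mathrm{OPT}(w)-\delta$. By the choice of $\hat\ell_i$, $\lambda_t(q^{(t)})\le\sum_iw_iU_{f_i}(q^{(t)})+\delta$. This proves the first claim.

The $i$-th entry of $r+v_q$ is the smaller of the last two averages in Theorem 2, with $\hat F_i$ in place of $F$. It therefore lies in $[0,1]$. Since $\bar f_i\ge0$, it is also at least $U_{f_i}(q)/2-\delta$. So for $w\in\Omega$, the left side of Eq. (10) is at least $\mathrm{OPT}(w)/2-2.5\delta$.

Moving $w$ by $\delta$ in $\ell_1$-norm changes the left side by at most $\delta$, and changes $\mathrm{OPT}(w)/2$ by at most $\delta/2$. This proves Eq. (10) when $\|w\|_1=1$, and the general case follows by scaling. □

Next we show that the selected candidates serve as well as all of $P$. Define

$$g(w)=\max\big(\{0\}\cup\{w\cdot y_q,\ w\cdot y'_q: q\in N\}\big).$$

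**Lemma 4.** *For every box $B_j$ and every $w\in B_j$, we have $g(w)\ge h(w)-\delta\|w\|_1$.*

*Proof.* Suppose first that step 2 of Algorithm 2 selects a candidate $q$. Choose $w_0\in B_j$ with $w_0\cdot v_q\ge0$. The vector $w_1=(3w_0-w)/2$ lies in $B_j^*$, so

$$w\cdot v_q=3w_0\cdot v_q-2w_1\cdot v_q\ge-2h_j^+.$$

By Eq. (5), $w\cdot y_q\ge-3h_j^++4h_j^+\ge h(w)$, as required.

Now suppose that steps 3 and 4 are executed, and write $H=h(w)$. If $H=\delta\|w\|_1$, the claim follows from $g\ge0$. Otherwise $H=w\cdot v_q$ for some $q$, which then belongs to $P_j$. Let $t$ and $Z$ be the parameter and the convex hull of its class, and let $M=\max_{z\in Z}w\cdot z$. Assume for a contradiction that $g(w)<H$.

Every member $p$ of the subset selected from this class has $w\cdot\sigma_p\le2u_j\cdot\sigma_p\le4t$. Hence Eq. (5) gives

$$w\cdot v_p\le\tfrac23\,w\cdot y_p\le H,\qquad -w\cdot v_p\le w\cdot y'_p+18\,w\cdot\sigma_p\le H+72t.$$

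By maximality, every vector of the class differs from such a $v_p$ by an element of $Z/500$. Thus $M\le H+72t+M/500$, that is, $M/500\le(H+72t)/499$.

Choose a selected $p$ in the class with $v_q-v_p\in Z/500$. Since $h_j^-\le H$,

$$w\cdot\sigma_p\ge\max\{0,t-h_j^-\}\ge(t-H)/4.$$

Using Eq. (5) once more,

$$g(w)\ge w\cdot y_p\ge\frac32\Big(H-\frac{H+72t}{499}\Big)+\frac{t-H}4>H,$$

which is a contradiction. □

There are $(2L)^{d-1}$ boxes, and a single box may have on the order of $L$ classes. Lemma 5 uses the convexity of $h$ to show that the average number of classes does not grow with $L$.

**Lemma 5.** $\sum_j\log_2(h_j^+/h_j^-)\le d\,2^{d+1}(2L)^{d-1}$.

*Proof.* Say that a box $B_j$ *crosses* a level $t$ if $h_j^-\le t<h_j^+$. Fix $t$, omit the last coordinate of the weight vectors, and let $K=\{w\in\mathbb R_+^{d-1}:h(w,1)\le t\}$. This set is closed and convex.

If $B_j$ crosses $t$, then $B_j$ meets $K$ and some $w^*\in B_j^*$ lies outside $K$. Choose a vector $\lambda$ with $\lambda\cdot w<\lambda\cdot w^*$ for all $w\in K$. Label $j$ with the sign vector $\chi\in\{-1,1\}^{d-1}$ of $\lambda$, treating zero as positive.

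For any integer $e\ge2$, every $w\in B_{j+e\chi}$ satisfies $\chi_i(w_i-w_i^*)\ge0$ for all $i$. Such a box misses $K$, and so it does not cross $t$. Therefore each lattice line in direction $\chi$ contains at most two indices labeled $\chi$. At most $(d-1)(2L)^{d-2}$ such lines meet the grid. Summing over $\chi$, at most $2^d(d-1)(2L)^{d-2}$ boxes cross $t$.

On the enlarged boxes, $2^{-L}\le\delta\le h\le d2^{L+1}\le2^{2L}$. So at most $3L$ integer powers of two can be crossed, and $B_j$ crosses at least $\log_2(h_j^+/h_j^-)-1$ of them. The sum in the lemma is thus at most

$$(2L)^{d-1}+3L\cdot2^d(d-1)(2L)^{d-2}\le d\,2^{d+1}(2L)^{d-1}.\qquad\square$$

Theorem 1 now follows by combining Lemmas 3 and 4 for the regret ratio, and Lemma 5 with a volume argument for the size.

*Proof of Theorem 1.* Consider an accurate run. If $w$ lies in a box, then Eq. (4), Lemma 4 and Lemma 3 give

$$\max_{X\in S}f^w(X)\ge w\cdot r+g(w)\ge\mathrm{OPT}(w)/2-5\delta\|w\|_1.\tag{11}$$

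By scaling, Eq. (11) also holds for positive multiples of such vectors.

Now let $w\ge0$ be arbitrary with $\|w\|_1=1$, and put $w'=w+(\delta/d)\mathbf 1$. Any two entries of $w'$ have ratio at most $2d/\delta\le2^L$, so Eq. (11) applies to $w'$. Since $f^w\le f^{w'}\le f^w+\delta$,

$$\max_{X\in S}f^w(X)\ge\frac{\mathrm{OPT}(w)}2-5\delta(1+\delta)-\delta\ge\frac{\mathrm{OPT}(w)}2-7\delta.$$

By Eq. (3), $7\delta=\epsilon/12\le\epsilon\,\mathrm{OPT}(w)$. Hence $\mathrm{rr}(S)\le1/2+\epsilon$.

For the candidates $p$ selected from one class, the sets $v_p+Z/1000$ are disjoint and lie in $(1+1/1000)Z$. Comparing volumes in the span of $Z$ shows that there are at most $1001^d$ of them. In step 3 of Algorithm 2, we have $u_j\cdot\sigma_q+h_j^-<5h_j^+$, so $B_j$ has at most $4+\log_2(h_j^+/h_j^-)$ non-empty classes. By Lemma 5,

$$|N|\le1001^d\,(4+d2^{d+1})(2L)^{d-1}.$$

As $|S|\le(d+1)(3|N|+1)$ and $L=O(\log(d/\epsilon))$, the size bound follows.

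The numbers of candidates and boxes are polynomial in $n$ and $(d/\epsilon)^d$. The value $h_j^+$ and membership in $P_j$ are determined at corners of boxes. The value $h_j^-$ and membership in $Z/500$ are found by linear programming. This gives the running time. □

The same tools refine the ratio $1/2$ for a single objective.

**Corollary 1.** *Let $f$ be non-negative and submodular, with maximum $\mathrm{OPT}$. In time polynomial in $n$ and $1/\epsilon$, one can find, with probability at least $0.99$, a set $X$ with*

$$f(X)\ge\max\{F(c),\ \mathrm{OPT}-F(c)\}-\epsilon\,\mathrm{OPT}.$$

*Proof.* Run steps 1–3 of Algorithm 1 with $d=1$. By Lemma 3 and the first bound in Theorem 2, some $q\in P$ has $F(q)\ge\mathrm{OPT}-F(c)-3\delta$. Also $c\in P$. Return the best set in $\bigcup_{q\in P}S(q)$. The total error is at most $4\delta\le\epsilon\,\mathrm{OPT}$. □

## Lower Bound

We now show that the exponent $d-1$ in Theorem 1 is optimal.

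**Theorem 3.** *For every $d\ge2$ and $\epsilon\in(0,1/64)$, there is $\gamma>0$ such that the following holds for infinitely many $n$. Suppose that a randomized algorithm makes at most $e^{\gamma n}$ queries and returns a family $S$ with*

$$|S|<\left(\frac{\ln(1/(64\epsilon))}{4d\ln(300d^2)}\right)^{d-1}.$$

*Then, on some instance with $n$ items, $\mathrm{rr}(S)>1/2+\epsilon$ with probability at least $0.99$.*

In particular, no constant number of solutions allows an efficient algorithm to guarantee regret ratio exactly $1/2$.

We use the following special case of a known result.

**Lemma 6** (Vondrák 2013, Lemmas 3.1 and 3.2). *Let $\varphi:2^E\to\mathbb R_+$ be submodular and invariant under an involution $\pi$ of $E$. Let $\Phi$ be its multilinear extension, and write $\bar x=(x+\pi x)/2$. For every $\eta>0$, there are $\tau>0$ and $\tilde\Phi:[0,1]^E\to\mathbb R_+$ such that:*

1. *$|\tilde\Phi-\Phi|\le\eta$ everywhere.*
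2. *$\tilde\Phi(x)=\tilde\Phi(\bar x)$ whenever $\|x-\bar x\|_2\le\tau$.*
3. *If $V$ is partitioned into equal parts $(V_e)_{e\in E}$ and $x(X)_e=|X\cap V_e|/|V_e|$, then $X\mapsto\tilde\Phi(x(X))$ is submodular.*

The idea is to build directed cut functions from many gadgets, each with its own weight vector. A symmetric point can reach half of the optimum for a weight vector only by moving away from $c$ in the corresponding gadget. Doing so in two gadgets is too costly for one of the two weight vectors.

Let $m=d-1$, $\beta=300m^2$ and $\Lambda=\lfloor\ln(1/(64\epsilon))/(4m\ln\beta)\rfloor$. For each $t\in\{0,\dots,\Lambda\}^m$, the set $E$ contains a gadget of four elements $a_t^+,a_t^-,b_t^+,b_t^-$. The involution $\pi$ exchanges the signs. For two pairs $a^\pm$ and $b^\pm$, possibly equal, let

$$A(a,b)=\tfrac12\big[x_{a^+}(1-x_{b^-})+x_{a^-}(1-x_{b^+})\big].$$

This is the multilinear extension of a $\pi$-invariant directed cut function. With $\mu_t=\beta^{\|t\|_1}$, define

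$$\Phi_d=\sum_t\mu_tA(a_t,b_t),\qquad\Phi_i=\sum_t\mu_t\beta^{2mt_i}\big(A(a_t,a_t)+A(b_t,b_t)\big)\quad(i\le m).$$

The weight vector $w^t$ has entries $w^t_d=1$ and $w_i^t=\beta^{-2mt_i}/(4m)$ for $i\le m$. Write $\Psi_t=\sum_iw_i^t\Phi_i$.

Let $O_t$ contain $\{a_t^+,a_t^-\}$ from gadget $t$, and $\{a_p^+,b_p^+\}$ from every other gadget $p$. Each other gadget contributes to $\Psi_t(\mathbf 1_{O_t})$ exactly twice what it contributes to $\Psi_t(c)$. Gadget $t$ contributes $\mu_t$ to the former and $3\mu_t/8$ to the latter. Hence

$$\tfrac12\Psi_t(\mathbf 1_{O_t})=\Psi_t(c)+\mu_t/8.\tag{12}$$

Each gadget contributes at most $2\beta^{3m\Lambda}$, so the choice of $\Lambda$ also gives

$$\Psi_t(\mathbf 1_{O_t})\le2(\Lambda+1)^m\beta^{3m\Lambda}\le2\beta^{4m\Lambda}\le1/(32\epsilon).\tag{13}$$

Say that a point $x$ *serves* $t$ if $\Psi_t(x)\ge\Psi_t(c)+\mu_t/16$.

**Lemma 7.** *A point $x\in[0,1]^E$ with $x=\bar x$ serves at most one index $t$.*

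*Proof.* Suppose that $x$ equals $1/2+\theta$ on $a_p^\pm$ and $1/2-\theta'$ on $b_p^\pm$. Let $\rho_p=\sqrt{(\theta^2+\theta'^2)/2}\le1/2$. Compared with their values at $c$, the term $A(a_p,b_p)$ rises by $(\theta+\theta')/2+\theta\theta'\le\frac32\rho_p$, and $A(a_p,a_p)+A(b_p,b_p)$ falls by $2\rho_p^2$. Therefore

$$\Psi_t(x)-\Psi_t(c)\le\sum_p\Gamma_{tp},\qquad\text{where}\quad\Gamma_{tp}=\mu_p\Big(\frac32\rho_p-\frac{\rho_p^2}{2m}\sum_{i\le m}\beta^{2m(p_i-t_i)}\Big).$$

Fix $p\ne t$, and let $e=\max_i(p_i-t_i)$. If $e\le0$, then $\Gamma_{tp}\le\frac34\mu_p=\frac34\mu_t\beta^{-\|p-t\|_1}$. If $e\ge1$, maximizing over $\rho_p$ gives

$$\Gamma_{tp}\le\frac{9m}8\mu_p\beta^{-2me}\le\frac{9m}8\mu_t\beta^{-\|p-t\|_1},$$

because $\|p\|_1-\|t\|_1+\|p-t\|_1=2\sum_i\max\{p_i-t_i,0\}\le2me$. Summing over $p$,

$$\sum_{p\ne t}\max\{\Gamma_{tp},0\}\le2m\mu_t\Big(\Big(1+\frac2{\beta-1}\Big)^m-1\Big)\le\frac{8m^2\mu_t}{\beta-1}\le\frac{\mu_t}{32}.\tag{14}$$

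Thus, if $x$ serves $t$, then $\Gamma_{tt}\ge\mu_t/32$, which forces $\rho_t\ge1/48$.

Suppose that $x$ serves two distinct indices $t$ and $p$, with $\|p\|_1\ge\|t\|_1$. Then $\mu_p\ge\mu_t$, and $p_i>t_i$ for some $i$. Since $\rho_p\ge1/48$,

$$\Gamma_{tp}\le\mu_p\Big(\frac34-\frac{\beta^{2m}}{2m\cdot48^2}\Big)\le-\mu_t.$$

Together with $\Gamma_{tt}\le3\mu_t/4$ and Eq. (14), this gives $\Psi_t(x)<\Psi_t(c)$, a contradiction. □

*Proof of Theorem 3.* Apply Lemma 6 to each $\Phi_i$ with $\eta=1/96$, and let $\tau$ be the smallest of the resulting radii. For $n$ divisible by $|E|$, partition $V$ into fixed equal blocks, one for each pair $\{e,\pi e\}$. Split each block uniformly at random into halves $V_e$ and $V_{\pi e}$, and let $f_i(X)=\tilde\Phi_i(x(X))$.

For a fixed $X$, the point $\bar x(X)$ does not depend on the splits. By Hoeffding's inequality for sampling without replacement, $\|x(X)-\bar x(X)\|_2>\tau$ has probability $e^{-\Omega(n)}$, with a constant depending only on $d$ and $\epsilon$.

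Fix the random bits of the algorithm, and run it with each query $X$ answered by the values $\tilde\Phi_i(\bar x(X))$. The queries and outputs of this run do not depend on the splits. For small $\gamma$ and large $n$, a union bound shows that, with probability at least $0.99$, all of them satisfy $\|x(X)-\bar x(X)\|_2\le\tau$. In that event, the run coincides with the real one.

Suppose that this event holds and that $\mathrm{rr}(S)\le1/2+\epsilon$. Since $\|w^t\|_1\le2$, for each $t$ there is $X\in S$ with

$$\begin{aligned}\Psi_t(\bar x(X))&\ge\big(\tfrac12-\epsilon\big)\big(\Psi_t(\mathbf 1_{O_t})-2\eta\big)-2\eta\\&\ge\Psi_t(c)+\frac{\mu_t}8-\frac1{32}-3\eta\ \ge\ \Psi_t(c)+\frac{\mu_t}{16},\end{aligned}$$

by Eqs. (12) and (13) and $\mu_t\ge1$. So every $t$ is served by some $\bar x(X)$ with $X\in S$. Lemma 7 then gives $|S|\ge(\Lambda+1)^m$, contradicting the assumed bound on $|S|$.

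The algorithm therefore fails with probability at least $0.99$ over its random bits and the splits. By averaging, it does so on some fixed instance. □

## Discussion

Theorem 1 is consistent with the rate $k^{-2/(d-1)}$ for polytope approximation. It does not say that $k$ solutions approximate the Pareto set with exponentially small error. It says that the single-objective problem can be solved with a ratio better than $1/2$ often enough to absorb almost all of the discretization error.

The two directions in Eq. (5) have different roles. Moving beyond $v_q$ creates room along the ray from $r$, but creates none across the side of a cone with apex $r$. The reflected points let Algorithm 2 work with the symmetric body $Z$, for which a net of size independent of $\epsilon$ suffices.

The results are asymptotic. We have not optimized the large constant in Theorem 1, and we report no experiments. Theorem 3 concerns value oracles, so it does not apply to explicitly given cut functions, for which ratios above $1/2$ are available.

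## Conclusion

For any fixed number $d\ge2$ of unconstrained non-negative submodular objectives, an efficient algorithm needs $\Theta(\log^{d-1}(1/\epsilon))$ solutions to reach regret ratio $1/2+\epsilon$. The upper bound follows from an additive correlation inequality, which also improves on the single-objective ratio $1/2$ whenever the expected value of a uniformly random set is bounded away from half of the optimum. It remains open to determine the best dependence of the constants on $d$, and whether the running time can be made polynomial in $n$, $1/\epsilon$ and the output size when $d$ grows.

## References

Buchbinder, N.; Feldman, M.; Naor, J.; and Schwartz, R. 2015. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM Journal on Computing* 44(5): 1384–1402.

Chekuri, C.; and Livanos, V. 2021. On submodular prophet inequalities and correlation gap. arXiv:2107.03662.

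Diakonikolas, I.; and Yannakakis, M. 2008. Succinct approximate convex Pareto curves. In *SODA'08*.

Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10(3): 227–236.

Feige, U.; Mirrokni, V. S.; and Vondrák, J. 2011. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40(4): 1133–1153.

Feng, C.; and Qian, C. 2021. Multi-objective submodular maximization by regret ratio minimization with theoretical guarantee. In *AAAI'21*.

Gupta, S.; Moondra, J.; and Singh, M. 2025. Provably small portfolios for multiobjective optimization with application to subsidized facility location. arXiv:2510.20555.

Helfrich, S.; Ruzika, S.; and Thielen, C. 2023. Efficiently constructing convex approximation sets in multiobjective optimization problems. arXiv:2305.15166.

Roughgarden, T.; and Wang, J. R. 2018. An optimal learning algorithm for online unconstrained submodular maximization. In *COLT'18*.

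Rubinstein, A.; and Singla, S. 2017. Combinatorial prophet inequalities. In *SODA'17*.

Soma, T.; and Yoshida, Y. 2017. Regret ratio minimization in multi-objective submodular function maximization. In *AAAI'17*, 905–911.

Trevisan, L. 1998. Parallel approximation algorithms by positive linear programming. *Algorithmica* 21(1): 72–88.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42(1): 265–304.

Wang, Y.; Zheng, J.; and Meng, F. 2023. Improved algorithm for regret ratio minimization in multi-objective submodular maximization. In *AAAI'23*.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML'03*.
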